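# A Short Proof of the Maximal-Lottery Rule for KL-Regularised Preference Dynamics on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents on a directed network who repeatedly pool their neighbours' policies and tilt the result towards their own preferences. Vojnović (2026) proved that their collective policy, averaged over rounds, is an approximate maximal lottery of an influence-weighted preference kernel. That proof passes through Hoeffding's lemma and a regret bound for exponential weights. We prove the same theorem, with the same hypotheses and constants, by following the probability of one response and exchanging two independent draws from the collective policy. The argument takes three displayed lines, and its only tool is Jensen's inequality. A second use of the exchange divides the step-size term of the bound by three. We also give short proofs of the accompanying bound on the agents' disagreement and of the rules induced by the two related dynamics.

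**Keywords:** preference aggregation, maximal lotteries, multiplicative weights, symmetric zero-sum games, social learning

## 1 Introduction

Suppose that each of $n$ agents holds a distribution over a finite set of responses and has its own way of comparing two responses. At every round an agent starts from a *reference* distribution and shifts mass towards the responses that do well against a *challenger* distribution. Either distribution can be fixed, or can be aggregated from the agents it observes. Which compromise between the agents' preferences does this process produce?

Vojnović (2026), cited below as [V], answers this for each choice of what is aggregated. We take the main theorem to be [V, Theorem 5.5], which treats the case where both roles are aggregated. The dynamics are then nonlinear and need not converge, yet their time average is an approximate maximal lottery. This paper gives a simpler proof of that theorem.

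### 1.1 The argument for a single agent

Let $S(x,z)\in[-\frac12,\frac12]$ be the margin by which response $x$ beats response $z$. A lone agent with policy $p$ multiplies the probability of $y$ by $e^{\eta(Sp)(y)}$ and divides by a normaliser. By convexity, the normaliser is at most the mean of $e^{\eta S(X,Z)}$ over two independent draws $X,Z$ from $p$. Exchanging the draws reverses the sign of the margin, so that mean is at most $\cosh(\eta/2)\le e^{\eta^2/8}$.

A response whose average margin exceeded $\eta/8$ by a fixed amount would therefore gain probability exponentially, which cannot go on because a probability is at most one. On a network the reasoning is the same, with one more factor for the difference between the agents' challengers and the collective policy.

### 1.2 Summary of results

- *The main theorem* (Section 3.1). Theorem 3.1 is [V, Theorem 5.5] in full. It covers every attention matrix, stationary distribution, vector of temperatures and horizon.
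- *The slack* (Sections 3.2 and 3.3). Theorem 3.2 recovers the contraction of [V, Theorem 5.3] and halves the bound of [V, Proposition 5.6]. Proposition 3.3 lowers the step-size term from $\eta/8$ to $\eta/24$.
- *The other two rules* (Section 4). Theorems 4.1 and 4.2 are [V, Theorems 3.1 and 4.2], each proved in a few lines.

The proof of the main theorem uses none of the other results.

### 1.3 Relation to prior work

The proof in [V], the only earlier one we know of, has three stages. It first observes that the collective policy follows an exponential-weights update. It then applies Hoeffding's lemma to a log-partition potential, to bound the regret against every mixed comparator. Finally it splits the gains into a self-play part and an error, and converts the regret bound into a statement about the game.

We keep the first observation and replace the other two stages by a bound on the single ratio $p_t(y)/p_{t+1}(y)$. The saving comes from removing the error *before* estimating the normaliser. What remains is controlled by a symmetric random variable, whose exponential moment is simply the mean of a hyperbolic cosine. Hoeffding's lemma, the comparator, the regret bound and its conversion are then all unnecessary. Section 5 credits the earlier ideas that the argument draws on.

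### 1.4 Organisation

Section 2 sets up the model. Section 3 treats the dynamics with both roles aggregated, and Section 4 those with one. Section 5 discusses related work and Section 6 concludes. Appendix A contains all the proofs. The proof of the main theorem is Appendix A.1, which can be read directly after Section 3.1.

## 2 The Model

We follow the notation of [V], starting with the preferences and then turning to the network.

### 2.1 Kernels and lotteries

Let $\mathcal Y$ be a finite set of at least two responses, and let $\Delta(\mathcal Y)$ be the set of distributions on it. A distribution is *interior* if it gives every response positive mass.

**Definition 2.1 (Preference kernel).** A *preference kernel* is a matrix $P\in[0,1]^{\mathcal Y\times\mathcal Y}$ satisfying $P(x,z)+P(z,x)=1$. Its *margin matrix* is given by $S(x,z)=P(x,z)-\frac12$.

**Definition 2.2 (Maximal lottery).** We call $p\in\Delta(\mathcal Y)$ an *$\varepsilon$-maximal lottery* of $P$ if $\langle p,Pq\rangle\ge\frac12-\varepsilon$ for all $q\in\Delta(\mathcal Y)$. When $\varepsilon=0$ we call it a *maximal lottery*.

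The margin matrix is skew-symmetric, so $\langle p,Pq\rangle=\frac12-\langle q,Sp\rangle$. Hence

$$p\text{ is an }\varepsilon\text{-maximal lottery}\iff (Sp)(y)\le\varepsilon\ \text{ for every }y. \tag{1}$$

Its entries lie in $[-\frac12,\frac12]$, so

$$\|Sq-Sq'\|_\infty\le\tfrac12\|q-q'\|_1. \tag{2}$$

Finally, if $p$ is interior and $p'\propto p\,e^{h}$, then writing out the normaliser gives

$$\frac{p(y)}{p'(y)}=\mathbb E_{X\sim p}\,e^{h(X)-h(y)}. \tag{3}$$

### 2.2 The graph and the update rule

Agent $v$ has a kernel $P_v$ with margin matrix $S_v$, a temperature $\beta_v>0$, and a belief $q_{v,t}\in\Delta(\mathcal Y)$ at round $t$. Initial beliefs are interior. The *attention matrix* $A=(a_{vu})$ is row-stochastic, and $\pi$ denotes a probability vector with $\pi^\top A=\pi^\top$. Write $\check q_{v,t}=\sum_u a_{vu}q_{u,t}$ for the mixture of the beliefs that $v$ observes.

Given real reward vectors $r_v$ and interior anchors $\mu_v$, the three dynamics are

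$$\begin{aligned}
&\text{(I) aggregated reference:} & q_{v,t+1}&\propto\Big(\prod_u q_{u,t}^{\,a_{vu}}\Big)\,e^{r_v/\beta_v},\\
&\text{(II) aggregated challenger:} & q_{v,t+1}&\propto\mu_v\,e^{P_v\check q_{v,t}/\beta_v},\\
&\text{(III) both aggregated:} & q_{v,t+1}&\propto\Big(\prod_u q_{u,t}^{\,a_{vu}}\Big)\,e^{P_v\check q_{v,t}/\beta_v}.
\end{aligned}$$

Products, powers and exponentials are taken response by response. All three updates keep the beliefs interior. Replacing $P_v$ by $S_v$ in (II) or (III) changes only the normaliser.

## 3 Both Roles Aggregated: The Ordinal Rule

This section concerns dynamics (III). Set

$$\eta=\sum_v\frac{\pi_v}{\beta_v},\qquad \omega_v=\frac{\pi_v}{\eta\beta_v},\qquad \bar P=\sum_v\omega_vP_v,\qquad p_t\propto\prod_v q_{v,t}^{\,\pi_v}.$$

The weights $\omega_v$ sum to one, so $\bar P$ is a preference kernel. It is the *influence-weighted kernel*, and $p_t$ is the *collective policy*.

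### 3.1 The time average

The *aggregation defect* $\Delta_t=\sum_v\omega_v\|\check q_{v,t}-p_t\|_1$ is the mean distance of the challengers from the collective policy. Write

$$\bar p_T=\frac1T\sum_{t=0}^{T-1}p_t,\qquad \bar\Delta_T=\frac1T\sum_{t=0}^{T-1}\Delta_t,\qquad M_0=\max_y\log\frac1{p_0(y)}.$$

**Theorem 3.1 (Maximal-lottery rule; [V, Theorem 5.5]).** *Let $A$ be any attention matrix and $\pi$ any stationary distribution of it. For every $T\ge1$, the time average $\bar p_T$ is an $\varepsilon_T$-maximal lottery of $\bar P$, where*

$$\varepsilon_T=\frac{M_0}{\eta T}+\frac\eta8+\bar\Delta_T .$$

*Consequently $\limsup_T\varepsilon_T\le\eta/8$ if $\bar\Delta_T\to0$. If, for each horizon $T$, the temperatures are multiplied by a common factor that makes $\eta=1/\sqrt T$, then $\varepsilon_T=O(M_0/\sqrt T)+\bar\Delta_T$. In that case $\bar p_T$ converges to the set of maximal lotteries of $\bar P$ provided $\bar\Delta_T\to0$.*

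Each term corresponds to one part of the proof. The first appears because the probability of a response can grow by a factor of at most $e^{M_0}$ over the whole run. The second bounds the normaliser in self-play. The third pays for replacing each challenger by $p_t$.

### 3.2 The disagreement between agents

To bound the defect, define unnormalised log-beliefs by $\tilde f_{v,0}=\log q_{v,0}$ and

$$\tilde f_{v,t+1}=\sum_u a_{vu}\Big(\tilde f_{u,t}+\frac{P_vq_{u,t}}{\beta_v}\Big), \tag{4}$$

so that $q_{v,t}\propto e^{\tilde f_{v,t}}$. The next theorem also holds if a constant is added to each $\tilde f_{v,0}$. Let $\beta_{\min}=\min_v\beta_v$, and put

$$\mathcal D_t=\max_{u,v}\|\tilde f_{u,t}-\tilde f_{v,t}\|_\infty,\qquad \tau=\tfrac12\max_{u,v}\sum_k|a_{uk}-a_{vk}|,$$

$$\Delta_P=\max_{u,v}\sup_{q\in\Delta(\mathcal Y)}\|P_uq-P_vq\|_\infty,\qquad \Delta_\beta=\max_{u,v}\Big|\frac1{\beta_u}-\frac1{\beta_v}\Big|.$$

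**Theorem 3.2 (Disagreement and defect; cf. [V, Theorem 5.3 and Proposition 5.6]).** *Let $\gamma=\tau\big(1+\frac1{2\beta_{\min}}\big)$. For every attention matrix and every $t$,*

$$\mathcal D_{t+1}\le\gamma\,\mathcal D_t+\frac{\Delta_P}{\beta_{\min}}+\Delta_\beta,\qquad \Delta_t\le\mathcal D_t .$$

*If $\gamma<1$ and $\bar{\mathcal D}=(\Delta_P/\beta_{\min}+\Delta_\beta)/(1-\gamma)$, then*

$$\mathcal D_t\le\gamma^t\mathcal D_0+\bar{\mathcal D},\qquad \bar\Delta_T\le\frac{\mathcal D_0}{(1-\gamma)T}+\bar{\mathcal D}.$$

The form of (4) explains why $\gamma$ is a product. An agent first reacts to each neighbour separately, which widens the spread by a factor of at most $1+1/(2\beta_{\min})$. It then averages, which multiplies the spread by at most $\tau$. The averaging estimate is thus needed only once, whereas [V] makes it separately for the references and for the challengers.

Suppose $\tau<1$ and the temperatures are scaled as in Theorem 3.1. Then $\gamma\to\tau$ and $\bar{\mathcal D}=O(1/\sqrt T)$, so the whole slack $\varepsilon_T$ is $O(1/\sqrt T)$.

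### 3.3 Further results

The constant $\frac18$ in Hoeffding's lemma is optimal for general gains in an interval of length one. Our proof keeps the kernel in view when it bounds the normaliser, and this leaves room for a better constant.

**Proposition 3.3 (A smaller step-size term).** *For every margin matrix $S$, distribution $p$ and $\eta>0$,*

$$\mathbb E_{X\sim p}\,e^{\eta(Sp)(X)}\le\frac{\sinh(\eta/2)}{\eta/2}\le e^{\eta^2/24}.$$

*Theorem 3.1 therefore holds with $\eta/24$ in place of $\eta/8$.*

The reason is that the margins $(Sp)(x)$ are most dispersed when the responses are linearly ordered and the better one always wins.

## 4 One Role Aggregated: The Cardinal and Anchored Rules

The proofs in [V] for dynamics (I) and (II) are already elementary, and the savings here are smaller. We include them so that all three rules are covered.

### 4.1 Aggregated reference, fixed challenger

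Let $A$ be primitive, and let $\lambda$ be the largest modulus of an eigenvalue other than $1$, with $\lambda=0$ if $n=1$. Put $E_s=A^s-\mathbf 1\pi^\top$. We use the standard convergence theorem for primitive stochastic matrices (Seneta, 2006, Ch. 1): $\lambda<1$, and there is a constant $C$ such that $\|E_s\|_\infty\le Cs^n\lambda^s$ for all $s\ge n$. In particular the series $D=\sum_{s\ge0}E_s$ converges.

**Theorem 4.1 (Cardinal rule; [V, Theorem 3.1]).** *Consider (I) with $A$ primitive. Fix responses $y,y'$, and let $\phi_{v,t}=\log\big(q_{v,t}(y)/q_{v,t}(y')\big)$ and $g_v=(r_v(y)-r_v(y'))/\beta_v$. Then*

$$\phi_{v,t}=t\,\pi^\top g+\pi^\top\phi_0+(Dg)_v+\varepsilon_{v,t},\qquad \varepsilon_{v,t}=O(t^n\lambda^t).$$

Only the first term is unbounded, so every agent concentrates on the maximisers of $\sum_v(\pi_v/\beta_v)r_v$. The proof uses the definition of $D$ and none of its algebraic identities.

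### 4.2 Fixed reference, aggregated challenger

**Theorem 4.2 (Anchored rule; [V, Theorem 4.2]).** *Let $(q_v)$ be a fixed point of (II), for any attention matrix, and let $w$ be any probability vector on the agents. Put*

$$\bar q=\sum_vw_vq_v,\qquad M_v=\max_y\log\frac1{\mu_v(y)},\qquad \mathcal D_w=\max_v\|q_v-\bar q\|_1 .$$

*Then $\bar q$ is an $\varepsilon$-maximal lottery of $\sum_vw_vP_v$, with $\varepsilon=\sum_vw_v\beta_vM_v+\frac32\mathcal D_w$.*

As for Theorem 3.1, the proof combines (3), Jensen's inequality and the fact that a probability is at most one.

## 5 Related Work

**Multiplicative weights in games.** Freund and Schapire (1999) established the route from a regret bound to an approximate equilibrium. Wu et al. (2024) invoke their theorem for a single policy in self-play, which is (III) with $n=1$. For networks, [V] uses the version of the regret bound based on Hoeffding's lemma (Hoeffding, 1963; Cesa-Bianchi and Lugosi, 2006, Thm. 2.2). Our proof, like these, telescopes a one-round estimate. The inequality $\cosh s\le e^{s^2/2}$ is the familiar fair-coin case of that lemma. The reduction to the collective policy and the definition of the defect are due to [V].

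**Symmetric games.** The closest precedent for the exchange of draws is the randomised algorithm of Grigoriadis and Khachiyan (1995) for skew-symmetric games. The expected growth of their potential is a double sum of the form $\mathbb E\,e^{\eta S(X,Z)}$, whose linear term cancels by skew-symmetry. Their second draw is made by the algorithm, while ours is introduced by Jensen's inequality. Recovering a time average from the logarithm of a coordinate is a classical device for replicator dynamics (Schuster et al., 1981).

**Tournament scores.** Landau (1953) and Moon (1963) showed that the scores of a transitive tournament majorise those of every tournament and of every generalised tournament, respectively. Thörnblad (2016) treats the continuum version. The first inequality of Proposition 3.3 is an instance of this principle, which we prove directly. Its extreme value, written for $P$ as $(e^\eta-1)/\eta$, also occurs in the discussion of the normaliser by Wu et al. (2024). What we add is its use in the slack of Theorem 3.1.

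**Contraction estimates.** The two estimates behind Theorem 3.2 are known. One is Dobrushin's bound for stochastic matrices (Seneta, 2006). The other bounds total variation by log-ratios, and Cohen and Fausti (2023) give its sharp form. Both are proved in Appendix A.2.

## 6 Conclusion

The maximal-lottery rule rests on three facts. Stationarity of $\pi$ makes the collective policy update multiplicatively. Skew-symmetry keeps the normaliser of that update small. And no probability can exceed one. Together they give the theorem of [V] without a regret analysis. We have not determined whether the improved term $\eta/24$ is optimal for the time average, since a trajectory need not stay near the distributions that are worst for a single round.

## References

- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- S. N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, 2023.
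- Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.
- M. D. Grigoriadis and L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 18:53–58, 1995.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
- H. G. Landau. On dominance relations and the structure of animal societies: III. *Bulletin of Mathematical Biophysics*, 15:143–148, 1953.
- J. W. Moon. An extension of Landau's theorem on tournaments. *Pacific Journal of Mathematics*, 13:1343–1345, 1963.
- P. Schuster, K. Sigmund, J. Hofbauer and R. Wolff. Selfregulation of behaviour in animal societies. *Biological Cybernetics*, 40:1–8, 1981.
- E. Seneta. *Non-negative Matrices and Markov Chains*. Springer, 2006.
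- E. Thörnblad. Tournament limits: Degree distributions, score functions and self-converseness. arXiv:1611.09579, 2016.
- [V] M. Vojnović. Aggregation rules induced by KL-regularised preference dynamics on networks. arXiv:2611.30941, 2026.
- Y. Wu, Z. Sun, H. Yuan, K. Ji, Y. Yang and Q. Gu. Self-play preference optimization for language model alignment. arXiv:2405.00675, 2024.

## Appendix A. Proofs

### A.1 Section 3.1: the main theorem

**Proof of Theorem 3.1.** Let $S=\sum_v\omega_vS_v$ be the margin matrix of $\bar P$, and let $g_t=\sum_v\omega_vS_v\check q_{v,t}$. Raise (III) to the power $\pi_v$ and multiply over $v$. Since $\pi^\top A=\pi^\top$, this gives $p_{t+1}\propto p_t\,e^{\eta g_t}$. By (2), $\|g_t-Sp_t\|_\infty\le\Delta_t/2$.

Fix a response $y$, and let $X,Z$ be independent draws from $p_t$. By (3),

$$\frac{p_t(y)}{p_{t+1}(y)}=\mathbb E\,e^{\eta(g_t(X)-g_t(y))}\le e^{\eta\Delta_t-\eta(Sp_t)(y)}\;\mathbb E\,e^{\eta(Sp_t)(X)}. \tag{5}$$

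Now $(Sp_t)(X)=\mathbb E[S(X,Z)\mid X]$, and $S(X,Z)$ has the same law as $S(Z,X)=-S(X,Z)$. Jensen's inequality and this symmetry give

$$\mathbb E\,e^{\eta(Sp_t)(X)}\le\mathbb E\,e^{\eta S(X,Z)}=\mathbb E\cosh\big(\eta S(X,Z)\big)\le\cosh(\eta/2)\le e^{\eta^2/8}, \tag{6}$$

where the last step compares power series using $(2k)!\ge2^kk!$. Insert (6) into (5) and multiply over $t<T$. As $p_T(y)\le1$,

$$e^{-M_0}\le\frac{p_0(y)}{p_T(y)}\le\exp\Big(\eta T\Big[\bar\Delta_T+\frac\eta8-(S\bar p_T)(y)\Big]\Big).$$

Thus $(S\bar p_T)(y)\le\varepsilon_T$ for every $y$, which by (1) is the claim.

*The limiting statements.* The first is read off the formula for $\varepsilon_T$. For the second, a common scaling of the temperatures changes neither $\bar P$ nor $M_0$, and $M_0\ge\log2$. So $\eta=1/\sqrt T$ gives $\varepsilon_T-\bar\Delta_T=(M_0+\frac18)/\sqrt T=O(M_0/\sqrt T)$. If also $\bar\Delta_T\to0$, then by (1) every limit point of $\bar p_T$ is a maximal lottery, and compactness of $\Delta(\mathcal Y)$ gives convergence to that set. ∎

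### A.2 Sections 3.2 and 3.3: the slack

**Proof of Theorem 3.2.** *Step 1: an odds estimate.* Let $q\propto e^f$ and $q'\propto e^{f'}$ with $\|f-f'\|_\infty\le d$. We claim that

$$|\langle q-q',h\rangle|\le d/2\qquad\text{for every }h\in[0,1]^{\mathcal Y}. \tag{7}$$

This is trivial for constant $h$. Otherwise the probability $\langle q,h\rangle$ has odds $\langle e^f,h\rangle/\langle e^f,1-h\rangle$. Replacing $f$ by $f'$ moves the logarithm of this ratio by at most $2d$. The logistic function has slope at most $\frac14$, which gives (7). Taking $h$ to be the indicator of $\{q>q'\}$ shows also that $\|q-q'\|_1\le d$.

*Step 2: the recursion.* Fix $u,v,y$, and for each agent $k$ put $b_k=\tilde f_{k,t}(y)+(P_vq_{k,t})(y)/\beta_v$. By (7) with $h=P_v(y,\cdot)$, we have $\max b-\min b\le\big(1+\frac1{2\beta_{\min}}\big)\mathcal D_t$. By (4),

$$\tilde f_{v,t+1}(y)-\tilde f_{u,t+1}(y)=\sum_k(a_{vk}-a_{uk})b_k+\frac{\big((P_v-P_u)\check q_{u,t}\big)(y)}{\beta_v}+\Big(\frac1{\beta_v}-\frac1{\beta_u}\Big)(P_u\check q_{u,t})(y).$$

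The positive and negative parts of $(a_{vk}-a_{uk})_k$ have the same total mass, which is at most $\tau$. The sum over $k$ is therefore at most $\tau(\max b-\min b)\le\gamma\mathcal D_t$. The other two terms are at most $\Delta_P/\beta_{\min}$ and $\Delta_\beta$. Maximising over $u,v,y$ gives the recursion.

*Step 3: the defect.* We have $p_t\propto\exp\big(\sum_k\pi_k\tilde f_{k,t}\big)$, and this exponent is within $\mathcal D_t$ of every $\tilde f_{u,t}$ in the supremum norm. Step 1 gives $\|q_{u,t}-p_t\|_1\le\mathcal D_t$ for every $u$, so $\Delta_t\le\mathcal D_t$ by convexity of the norm. When $\gamma<1$, iterating the recursion and then averaging over $t<T$ gives the last two bounds. ∎

**Proof of Proposition 3.3.** Put $m=Sp$, and choose a linear order on $\mathcal Y$ along which $m$ is non-decreasing. Partition $[-\frac12,\frac12]$, in that order, into intervals $I_x$ of length $p(x)$. The midpoint of $I_x$ is $(S^\circ p)(x)$, where $S^\circ(x,z)$ equals $\frac12$, $0$ or $-\frac12$ according as $x>z$, $x=z$ or $x<z$.

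On each $I_x$, bound $e^{\eta s}$ below by its tangent at $m(x)$. Integrating gives

$$\int_{-1/2}^{1/2}e^{\eta s}\,ds\ \ge\ \sum_xp(x)e^{\eta m(x)}+\eta\sum_{x,z}p(x)p(z)\,e^{\eta m(x)}\,(S^\circ-S)(x,z).$$

Since $S^\circ-S$ is skew-symmetric, pairing $(x,z)$ with $(z,x)$ turns the double sum into

$$\sum_{x>z}p(x)p(z)\big(e^{\eta m(x)}-e^{\eta m(z)}\big)\big(\tfrac12-S(x,z)\big)\ \ge\ 0.$$

The integral equals $\sinh(\eta/2)/(\eta/2)$, which is at most $e^{\eta^2/24}$ because $(2k+1)!\ge6^kk!$. Using this bound in place of (6) proves the last assertion. ∎

### A.3 Section 4: one role aggregated

**Proof of Theorem 4.1.** In log-odds, (I) reads $\phi_{t+1}=A\phi_t+g$. Hence $\phi_t=A^t\phi_0+\sum_{s<t}A^sg$. Substituting $A^s=\mathbf 1\pi^\top+E_s$ gives

$$\phi_t=(t\,\pi^\top g+\pi^\top\phi_0)\mathbf 1+Dg+\Big(E_t\phi_0-\sum_{s\ge t}E_sg\Big).$$

The last bracket is $O(t^n\lambda^t)$, because $\sum_{s\ge t}s^n\lambda^s\le t^n\lambda^t\sum_{k\ge0}(1+k)^n\lambda^k$ for $t\ge1$. ∎

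**Proof of Theorem 4.2.** Put $\check q_v=\sum_ua_{vu}q_u$ and $h_v=S_v\check q_v$. The fixed-point equation says that $q_v$ is interior and $\mu_v\propto q_ve^{-h_v/\beta_v}$. By (3) and Jensen's inequality, for every $y$,

$$e^{M_v}\ge\frac{q_v(y)}{\mu_v(y)}=\mathbb E_{X\sim q_v}e^{(h_v(y)-h_v(X))/\beta_v}\ge e^{(h_v(y)-\langle q_v,h_v\rangle)/\beta_v}.$$

Both $q_v$ and $\check q_v$ are within $\mathcal D_w$ of $\bar q$ in $\ell_1$. Skew-symmetry and (2) therefore give $\langle q_v,h_v\rangle=\langle q_v,S_v(\check q_v-q_v)\rangle\le\mathcal D_w$. Using (2) once more,

$$(S_v\bar q)(y)\le h_v(y)+\tfrac12\mathcal D_w\le\beta_vM_v+\tfrac32\mathcal D_w .$$

Averaging with the weights $w_v$ and applying (1) completes the proof. ∎
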